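# Newton's method on polynomial systems: a universal convergence structure for polynomial majorants and a norm-free Kantorovich test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semilocal theorems for Newton's method (NM) on spaces with a convergence structure leave the choice of the structure to the user. We settle this choice for polynomial systems in $\mathbb R^d$ and polynomial majorants. If vectors are not required to have least bounds, then one structure succeeds whenever any structure does. This happens exactly when the tree expansion of the solution converges absolutely. A second structure leads to a single matrix inequality, which for a quadratic system holds whenever the Kantorovich hypothesis holds in *some* norm. For rational quadratic systems this inequality is decidable, while the two conditions between which it lies are undecidable. An example satisfies the inequality although no polynomial majorant succeeds on any structure with least bounds.

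**Keywords:** Newton's method; Convergence structure; Kantorovich hypothesis; Zonoid; Tree expansion; Undecidability

## 1. Introduction

We consider the approximation by (NM) of a solution of a polynomial system

$$F(x)=0,\qquad F:\mathbb R^d\longrightarrow\mathbb R^d. \tag{1.1}$$

After moving the initial guess to the origin and multiplying by an approximate inverse of the Jacobian, we write

$$F(x)=x-G(x),\qquad G(x)=\sum_{k=0}^m G_k(x,\dots,x), \tag{1.2}$$

where $G_k$ is symmetric and $k$-linear and $G_0=\eta\in\mathbb R^d$. A quadratic system multiplied by the exact inverse has $G(x)=\eta+G_2(x,x)$. We call such a system *normalized quadratic*.

(NM) does not depend on a norm, but its convergence tests do. For a normalized quadratic system and a norm $N$, the Kantorovich hypothesis [8,12] reads

$$h_N=2N(G_2)N(\eta)\le\tfrac12 . \tag{1.3}$$

Meyer [16,17] replaced the norm by a convergence structure, in which vectors are bounded by elements of an ordered space. Argyros and Hilout [1] refined his theorem with a center majorant. For quadratic systems the Lipschitz and center-Lipschitz constants coincide, so their scalar condition [1, (5.7)] reduces to (1.3). The structure itself remains free, and in these works it is given in advance. This suggests a question that we have not found in the literature: *is there a best convergence structure, and which equations does it cover?*

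We answer it for polynomial majorants. We drop one axiom of [1,17], namely that every vector with a bound has a least bound, and prove the following.

- One structure, depending only on $d$, succeeds whenever any structure does, and it gives the smallest error enclosures. It succeeds exactly when the tree expansion of the solution converges absolutely (Theorem 3.1).
- One finite-dimensional structure does at least as well as all scalar polynomial majorants in all norms (Theorem 4.2). For a normalized quadratic system it asks only for a positive semidefinite $d\times d$ matrix $P$ with

$$2\eta\eta^{\top}+2G_2(P\otimes P)G_2^{\top}\preceq P. \tag{1.4}$$

- For rational normalized quadratic systems, solvability of (1.4) is decidable. Both the existence of a norm satisfying (1.3) and the universal condition are undecidable (Theorem 4.5).
- Dropping the axiom is a strict gain. Inequality (1.4) can hold when no polynomial majorant succeeds on any structure in the sense of [1,17] (Example 5.3).

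The theorems of [1,17] also allow non-polynomial majorants. For normalized quadratic systems on the standard structures, these cover no equation outside Theorem 3.1 (Proposition 3.5). On other structures they can (Example 5.4), so our restriction to polynomial majorants is a real one.

Several of our tools are known. The description of Newton iterates by Strahler numbers comes from the theory of equations over semirings [9,15]; see [10] for positive polynomial systems. Monotonicity of multilinear products of zonoids is in [2,7]. Matrix equations of the type (1.4) occur as Gramian equations in model reduction [3,18], and a similar lifting is used for the joint spectral radius in [5]. Solutions are represented as expectations over branching trees in [14]. A completeness theorem of a similar spirit for cluster expansions is given in [11].

Section 2 fixes the notation. Sections 3 and 4 treat the two structures, and Section 5 compares the resulting conditions on examples.

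## 2. Preliminaries

Throughout, $\mathcal X=\mathbb R^d$, with scalar product $f\cdot x$ and Euclidean norm $\|\cdot\|$. For another norm $N$, we write $N(G_k)$ for the induced multilinear norm.

**Definition 2.1.** A *convergence structure* is a triple $(\mathcal X,\mathcal V,\mathcal W)$ such that:

1. $\mathcal V$ is a real Banach space, ordered by a closed convex cone $\mathcal C$ on which its norm is monotone.
2. $\mathcal W$ is a closed convex cone with $\{0\}\times\mathcal C\subset\mathcal W\subset\mathcal X\times\mathcal C$.
3. $\|x\|\le\|p\|_{\mathcal V}$ for all $(x,p)\in\mathcal W$.

Let $\mathcal D$ be the projection of $\mathcal W$ onto $\mathcal X$. The structure *has a modulus* if, for each $x\in\mathcal D$, there is a least $p$ with $(x,p)\in\mathcal W$. This element is denoted by $/x/$.

The structures of [1,17] are those with a modulus. (There $/x/$ is introduced as an infimum, which we take to be attained, as in the convergence proof of [1].) A modulus is subadditive and positively homogeneous. For $a\in\mathcal C$, the set

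$$U(a)=\{x:(x,a)\in\mathcal W\}$$

is compact and convex, and it increases with $a$.

**Example 2.2.** The standard structures [1] are the following, with $\mathcal V$ suitably normed.

(a) $\mathcal V=\mathbb R$ and $\mathcal W=\{N(x)\le p\}$, for a norm $N$.

(b) $\mathcal V=\mathbb R^d$ and $\mathcal W=\{|x_i|\le p_i\text{ for all }i\}$.

(c) $\mathcal V=\mathbb R^d$ and $\mathcal W=\{0\le x_i\le p_i\text{ for all }i\}$.

Each has a modulus, and in each the set $/\mathcal D/$ of all moduli is closed under addition.

**Definition 2.3.** For a symmetric $k$-linear map $A$ on $\mathcal X$, let $B(A)$ be the set of bounded symmetric $k$-linear maps $\Lambda$ on $\mathcal V$ such that

$$(x_j,p_j)\in\mathcal W\ \ (1\le j\le k)\ \Longrightarrow\ \big(A(x_1,\dots,x_k),\Lambda(p_1,\dots,p_k)\big)\in\mathcal W .$$

Such a $\Lambda$ maps $\mathcal C^k$ into $\mathcal C$. A *polynomial majorant* of $G$ is a map $L(p)=\sum_{k=0}^mL_k(p,\dots,p)$ with $L_k\in B(G_k)$. For $0<\tau\le1$, a *$\tau$-certificate* consists of a convergence structure, a polynomial majorant $L$ and a point $a\in\mathcal C$ with

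$$L(a)\le\tau a. \tag{2.1}$$

For $\tau=1$ this is condition (3.6) of [1], and for $\tau<1$ it is the condition of [1, Remark 3.2(b)].

**Definition 2.4.** As in [1,17], put $A^\star y=\sum_{j\ge0}(I-A)^jy$ when this series converges. (NM) is the iteration

$$x_0=0,\qquad x_{n+1}=x_n+F'(x_n)^\star(-F(x_n)). \tag{2.2}$$

Each step solves the Newton equation, so it is the usual step whenever $F'(x_n)$ is invertible.

**Definition 2.5.** A *tree* is a finite ordered rooted tree in which each vertex has at most $m$ children. We write $T=[T_1,\dots,T_k]$, where $k=0$ for a leaf, and $|T|$ for the number of vertices. Put

$$g_T=G_k(g_{T_1},\dots,g_{T_k}),\qquad p_T=L_k(p_{T_1},\dots,p_{T_k}). \tag{2.3}$$

The *Strahler number* $\sigma(T)$ of a leaf is $0$. Otherwise let $s=\max_j\sigma(T_j)$. Then $\sigma(T)=s+1$ if this maximum is attained at least twice, and $\sigma(T)=s$ if not.

By induction, $\sigma(T)\ge n$ implies $|T|\ge2^{n+1}-1$. For a normalized quadratic system, $g_T=0$ unless $T$ is *binary*, that is, every vertex has zero or two children.

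**Lemma 2.6.** *Given a $\tau$-certificate, we have $(g_T,p_T)\in\mathcal W$ for all $T$. For every finite set $\mathcal A$ of trees,*

$$\sum_{T\in\mathcal A}\tau^{-|T|}p_T\le a,\qquad \sum_{T\in\mathcal A}\tau^{-|T|}g_T\in U(a). \tag{2.4}$$

*Consequently $\sum_T\tau^{-|T|}\|g_T\|<\infty$.*

**Proof.** The first assertion follows by induction. The sum of $\tau^{-|T|}p_T$ over the trees of height less than $j$ equals $(L/\tau)^j(0)$. This is at most $a$, because $L/\tau$ is monotone on $\mathcal C$ and satisfies (2.1). Hence (2.4) holds. Finally, a series in $\mathbb R^d$ with uniformly bounded finite subsums converges absolutely, as one sees by separating the positive and negative terms of each coordinate. □

## 3. Semilocal convergence analysis of (NM)

Let $S$ be the unit sphere of $\mathcal X$, and let $\mathcal V=\ell^1(S)$ with the pointwise order. For $x\ne0$, let $[x]\in\mathcal V$ take the value $\|x\|$ at $x/\|x\|$ and vanish elsewhere. Put $[0]=0$. The *zonoid structure* is given by

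$$\mathcal W=\Big\{(x,p):\ p\ge0,\ \ f\cdot x\le\sum_{s\in S}p(s)(f\cdot s)^+\ \text{ for all }f\in\mathcal X\Big\}.$$

Thus $U(p)$ is the Minkowski sum of the segments from $0$ to $p(s)s$. Conditions 1 and 2 of Definition 2.1 are clear, and condition 3 follows on taking $f=x/\|x\|$. Define $L^Z$ by

$$L^Z_k(p_1,\dots,p_k)=\sum_{s_1,\dots,s_k\in S}p_1(s_1)\cdots p_k(s_k)\,[G_k(s_1,\dots,s_k)]. \tag{3.1}$$

**Theorem 3.1.** *Let $F$ be as in (1.2) and let $0<\tau\le1$. Then $L^Z$ is a polynomial majorant of $G$, and the following are equivalent:*

(a) *Some convergence structure carries a $\tau$-certificate.*

(b) $\sum_T\tau^{-|T|}\|g_T\|<\infty$.

(c) *In the zonoid structure, $L^Z(a)\le\tau a$ for some $a\ge0$.*

(d) *There is an absolutely summable family $(v_i)$ in $\mathcal X$ such that*

$$\sum_{k=0}^m\ \sum_{i_1,\dots,i_k}|f\cdot G_k(v_{i_1},\dots,v_{i_k})|\le\tau\sum_i|f\cdot v_i|\qquad\text{for all }f\in\mathcal X. \tag{3.2}$$

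*Under these conditions, (NM) is well defined and converges to the zero $x^\star=\sum_Tg_T$ of $F$.*

*Moreover, for every $\tau$-certificate and all $n\ge0$,*

$$x_n\in U(a),\qquad x^\star-x_n\in\tau^{2^{n+1}-1}U(a). \tag{3.3}$$

*If $\tau<1$, then $x^\star$ is the only zero of $F$ in $U(a)$.*

*Furthermore, the point $a$ in (c) can be chosen so that $U(a)$ is contained in the corresponding set of every $\tau$-certificate on every structure.*

**Remark 3.2.** With any loss in $\tau$, a finite family suffices in (d). Indeed, the family $v_T=\tau^{-|T|}g_T$ gives equality in (3.2). Both sides depend only on the projection of $f$ onto $\mathcal X_0=\operatorname{span}\{g_T\}$. On $\mathcal X_0$, the function $\sum_T|f\cdot v_T|$ is a norm, and its finite partial sums converge to it uniformly on the unit sphere. So for each $\tau'>\tau$, a large finite subfamily satisfies (3.2) with $\tau'$.

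We need two lemmas. For families $v^1,\dots,v^k$, let $G_k(v^1,\dots,v^k)$ be the family of all vectors $G_k(v^1_{i_1},\dots,v^k_{i_k})$.

**Lemma 3.3** (cf. [2,7]). *Let $\psi(t)=|t|$ or $\psi(t)=t^+$, and put $h_v(f)=\sum_i\psi(f\cdot v_i)$. If absolutely summable families satisfy $h_{u^j}\le h_{v^j}$ for $1\le j\le k$, then*

$$h_{G_k(u^1,\dots,u^k)}\le h_{G_k(v^1,\dots,v^k)}.$$

**Proof.** With all arguments but the $j$th fixed, $f\cdot G_k$ is a linear functional of the $j$th. Apply $h_{u^j}\le h_{v^j}$ to this functional and sum over the other arguments. In this way the families can be replaced one at a time. □

**Lemma 3.4** (cf. [9,15]). *If $\sum_T\|g_T\|<\infty$, then (NM) is well defined and*

$$x_n=\sum_{\sigma(T)<n}g_T. \tag{3.4}$$

**Proof.** Formula (3.4) holds for $n=0$. Assume it for $n$. Absolute convergence justifies the rearrangements below.

By multilinearity, $G(x_n)$ is the sum of $g_T$ over the trees whose root has only children with $\sigma<n$. Hence $-F(x_n)=G(x_n)-x_n$ is the sum over the set $\mathcal T_0$ of trees with $\sigma(T)=n$ whose root has no child with $\sigma=n$.

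In every other tree with $\sigma(T)=n$, the root has exactly one child with $\sigma=n$. Let $\mathcal T_j$ consist of those trees for which this child belongs to $\mathcal T_{j-1}$. The sets $\mathcal T_j$ partition $\{\sigma=n\}$, and the product rule gives

$$G'(x_n)\sum_{T\in\mathcal T_{j-1}}g_T=\sum_{T\in\mathcal T_j}g_T .$$

Since $I-F'(x_n)=G'(x_n)$, the series in (2.2) converges to $\sum_{\sigma(T)=n}g_T$. □

**Proof of Theorem 3.1.** The maps (3.1) are bounded, symmetric and multilinear. If $(x_j,p_j)\in\mathcal W$, apply Lemma 3.3 with $\psi(t)=t^+$ to the one-element families $(x_j)$ and the families $(p_j(s)s)_{s\in S}$. This gives $L_k^Z\in B(G_k)$.

The implication (c)⇒(a) is now trivial, and (a)⇒(b) is Lemma 2.6. Assume (b). Since

$$L_k^Z([y_1],\dots,[y_k])=[G_k(y_1,\dots,y_k)],$$

the point $a=\sum_T\tau^{-|T|}[g_T]$ satisfies $L^Z(a)=\tau a$. This proves (c). For this $a$, the set $U(a)$ has support function $\sum_T\tau^{-|T|}(f\cdot g_T)^+$. It is therefore the closed convex hull of the finite subsums of $\sum_T\tau^{-|T|}g_T$, and (2.4) gives the last assertion of the theorem.

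Condition (b) also gives (d), with $v_T=\tau^{-|T|}g_T$. Conversely, assume (d). Let $u^j$ be the family of the vectors $\tau^{-|T|}g_T$ with $T$ of height less than $j$, and take $\psi(t)=|t|$. The family $u^0$ is empty. By Lemma 3.3 and (3.2), $h_{u^j}\le h_v$ implies $h_{u^{j+1}}\le h_v$. Taking coordinate vectors for $f$ and letting $j\to\infty$, we obtain (b).

By Lemma 3.4, (NM) converges to $x^\star$, and $G(x^\star)=x^\star$ by multilinearity. Fix a $\tau$-certificate. By (2.4), every finite sum of the $p_T$ is at most $a$, so $x_n\in U(a)$. Every finite sum of the $p_T$ with $\sigma(T)\ge n$ is at most $\tau^{2^{n+1}-1}a$. Together with (3.4), this proves (3.3).

Finally, let $\tau<1$ and let $y=G(y)\in U(a)$. Expand $y=G^j(y)$ and $L^j(a)$ over trees of height at most $j$, where the vertices at depth $j$ carry $y$ and $a$, respectively. The terms of $G^j(y)$ with no such vertex sum to $G^j(0)$. Every other tree has at least $j$ vertices at smaller depth. The corresponding terms of $L^j(a)$ therefore sum to at most

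$$\tau^j(L/\tau)^j(a)\le\tau^ja .$$

Hence $y-G^j(0)\in\tau^jU(a)$. Since $G^j(0)\to x^\star$, we conclude that $y=x^\star$. □

We next turn to the $\mathcal C^1$ majorants of [1, Theorem 3.1]. Besides other conditions, that theorem gives

$$(\eta,L(0))\in\mathcal W,\qquad L(a)\le a,\qquad L'(p)\mathcal C\subset\mathcal C\quad(p\in[0,a]), \tag{3.5}$$

and

$$L'(/x/+/y/)-L'(/x/)\in B\big(F'(x)-F'(x+y)\big)\qquad(x,y\in\mathcal D,\ /x/+/y/\le a). \tag{3.6}$$

**Proposition 3.5.** *Let the system be normalized quadratic, and let the structure have a modulus such that $/\mathcal D/$ is closed under addition. If a $\mathcal C^1$ map $L$ satisfies (3.5) and (3.6), then the conditions of Theorem 3.1 hold with $\tau=1$.*

**Proof.** List the binary trees in order of size, and let $y_1,y_2,\dots$ be the corresponding vectors $g_T$. Put $q_j=/y_j/$ and $d_n=q_1+\dots+q_n$. We show by induction that all the moduli involved exist, that $d_n\le a$, and that

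$$L(d_n)\ge L(0)+\sum_{i,j\le n}/G_2(y_i,y_j)/. \tag{3.7}$$

The case $n=0$ is trivial. Assume the claim for $n-1$. The first $n$ trees are the leaf and distinct ordered pairs of trees from among the first $n-1$. Hence $d_n\le L(d_{n-1})\le L(a)\le a$.

We have $F'(x)-F'(x+y)=2G_2(y,\cdot)$, and each $d_i$ is a modulus. So (3.6) applies at $d_{i-1}$ with $y=y_i$ for $i<n$, and at $d_{n-1}$ with $y=ty_n$. Adding these relations and using $L'(0)q_n\ge0$, we get

$$L'(d_{n-1}+tq_n)q_n\ge2\sum_{i<n}/G_2(y_i,y_n)/+2t\,/G_2(y_n,y_n)/\qquad(0\le t\le1).$$

Integration over $t$ gives (3.7). All finite subsums of $\sum_j y_j$ thus lie in $U(a)$, and Theorem 3.1(b) follows. □

## 4. (NM) and a matrix inequality

We regard $G_k$ as a $d\times d^k$ matrix and write $\preceq$ for the semidefinite order.

**Definition 4.1.** The *semidefinite structure* has $\mathcal V=\mathbb R\times\mathrm{Sym}_d$, with norm $|t|+\|P\|$ and cone $\mathcal C=\{t\ge0,\ P\succeq0\}$, and

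$$\mathcal W=\left\{(x,t,P):\begin{pmatrix}t&x^\top\\x&P\end{pmatrix}\succeq0\right\}=\{(x,t,P):(t,P)\in\mathcal C,\ xx^\top\preceq tP\}.$$

For $a=(1,P)$, the set $U(a)$ is the possibly degenerate ellipsoid $E(P)=\{x:xx^\top\preceq P\}$.

By *weights* we mean numbers $\beta_0,\dots,\beta_m\ge0$ with $\sum_k\beta_k\le1$, such that $\beta_k>0$ whenever $G_k\ne0$. Let $\beta_T$ be the product of one factor $\beta_k$ for each vertex of $T$ with $k$ children. Terms with zero weight are omitted below.

**Theorem 4.2.** *Let $F$ be as in (1.2) and let $0<\tau\le1$. Suppose that there are weights and a matrix $P\succeq0$ such that*

$$\sum_{k=0}^m\beta_k^{-1}G_kP^{\otimes k}G_k^\top\preceq\tau^2P. \tag{4.1}$$

*Then there is a $\tau$-certificate with $U(a)=E(P)$, and the conclusions of Theorem 3.1 hold.*

*Moreover, the following statements are true for every $F$ as in (1.2).*

(a) *For given weights, (4.1) has a solution $P\succeq0$ if and only if $\sum_T\tau^{-2|T|}\beta_T^{-1}\|g_T\|^2<\infty$.*

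(b) *If some norm $N$ and some $r>0$ satisfy*

$$\sum_{k=0}^mN(G_k)r^k\le\tau r, \tag{4.2}$$

*then (4.1) holds for suitable weights and a matrix $P$ with $E(P)\subset\{N\le r\}$.*

(c) *For a normalized quadratic system, if (4.1) is solvable for some weights, then it is solvable for $\beta_0=\beta_2=\frac12$. In particular, (1.3) in any one norm implies that (1.4) is solvable.*

**Proof.** Define

$$L_k\big((t_1,P_1),\dots,(t_k,P_k)\big)=\Big(\tau\beta_k\,t_1\cdots t_k,\ \ (\tau\beta_k)^{-1}G_k(P_1\otimes\dots\otimes P_k)G_k^\top\Big).$$

The Kronecker product is monotone on positive semidefinite matrices. So the inequalities $x_jx_j^\top\preceq t_jP_j$ imply

$$G_k(x_1,\dots,x_k)\,G_k(x_1,\dots,x_k)^\top\preceq t_1\cdots t_k\,G_k(P_1\otimes\dots\otimes P_k)G_k^\top .$$

Thus $L_k\in B(G_k)$. By (4.1) and $\sum_k\beta_k\le1$, the point $a=(1,P)$ satisfies $L(a)\le\tau a$.

(a) Let $\Psi(P)$ be $\tau^{-2}$ times the left side of (4.1). The map $\Psi$ is monotone, and $\Psi^j(0)$ is the sum over the trees of height less than $j$ in the series

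$$P^\star=\sum_T\tau^{-2|T|}\beta_T^{-1}g_Tg_T^\top. \tag{4.3}$$

Any solution of (4.1) bounds these partial sums. Conversely, if the series converges, then $\Psi(P^\star)=P^\star$. Taking traces gives (a).

(b) Put $\beta_k=N(G_k)r^{k-1}/\tau$. These are weights by (4.2). The numbers of children of the vertices of $T$ sum to $|T|-1$, so

$$N(g_T)\le r\,\tau^{|T|}\beta_T .$$

Also $\sum_T\beta_T\le1$, because the iterates of $t\mapsto\sum_k\beta_kt^k$ starting from $0$ stay in $[0,1]$. With $N^*$ the dual norm, we obtain

$$f^\top P^\star f\le r^2N^*(f)^2\sum_T\beta_T\le r^2N^*(f)^2 .$$

Hence (4.3) converges, and $E(P^\star)\subset\{N\le r\}$.

(c) A binary tree with $n$ leaves has $2n-1$ vertices, and

$$\beta_T=\beta_0^n\beta_2^{n-1}\le4^{1-n}=2\cdot2^{-|T|}.$$

The first assertion therefore follows from (a). Condition (1.3) gives (4.2) with $\tau=1$ for some $r>0$, which proves the second. □

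**Remark 4.3.** (a) Condition (4.1) involves no norm and no basis. The substitution $x\mapsto Mx$ just replaces $P$ by $MPM^\top$. The least solution is the limit of $\Psi^j(0)$, and for (1.4) each application of $\Psi$ costs $O(d^4)$ operations.

(b) Suppose that $G_1=0$, and put $\gamma=\max_{k\ge2}N(G_k)^{1/(k-1)}$. The condition $\gamma N(\eta)\le3-2\sqrt2$ of Smale's theory [21,22] gives an $r<1/\gamma$ with $N(\eta)+\gamma r^2/(1-\gamma r)\le r$. This implies (4.2) with $\tau=1$. So (4.1) also covers this test in every norm.

(c) For degree $m\ge3$, a Lipschitz constant of $F'$ on a ball need not give (4.2). We make no comparison with such conditions.

For a normalized quadratic system, put

$$\pi_T=2^{-|T|},\qquad \xi_T=2^{|T|}g_T .$$

The numbers $\pi_T$ sum to $1$ over the binary trees: they are the law of the critical binary branching process. Our three conditions then say that $\xi$ lies in $L^\infty$, $L^2$ and $L^1$, in the following sense.

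**Corollary 4.4.** *For a normalized quadratic system:*

(a) *If (1.3) holds in some norm, then $\sup_T\|\xi_T\|<\infty$. The converse holds if the $g_T$ span $\mathcal X$.*

(b) *Inequality (1.4) is solvable if and only if $\sum_T\pi_T\|\xi_T\|^2<\infty$.*

(c) *A $1$-certificate exists if and only if $\sum_T\pi_T\|\xi_T\|<\infty$.*

**Proof.** Parts (b) and (c) restate Theorems 4.2(a) and 3.1. Under (1.3), a tree with $n$ leaves satisfies

$$N(\xi_T)\le2N(\eta)\big(4N(\eta)N(G_2)\big)^{n-1}\le2N(\eta).$$

For the converse we use the construction of [20]. Take the closed absolutely convex hull of the $\xi_T$ as the unit ball of $N$. The leaf gives $2\eta$, and $\xi_{[T,T']}=2G_2(\xi_T,\xi_{T'})$. Hence $N(\eta)\le\frac12$ and $N(G_2)\le\frac12$. □

**Theorem 4.5.** *For normalized quadratic systems with rational coefficients, with $d$ part of the input:*

(a) *It is undecidable whether (1.3) holds in some norm.*

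(b) *It is decidable whether (1.4) has a solution $P\succeq0$.*

(c) *It is undecidable whether a $1$-certificate exists.*

**Proof.** Part (b) follows from the decidability of the first-order theory of the reals. For (a) and (c) we encode matrix products by trees; see [19] for a related result on the growth of bilinear maps. For a word $w$ in $\{0,1\}$, let $A_w$ be the corresponding product of matrices $A_0,A_1$.

(a) By [6], it is undecidable whether the set of all $A_w$ is bounded, for rational $A_0,A_1$. Let $Y$ be the span of the $A_w$, including $I$; a rational basis of $Y$ is computable. On $\mathbb Re_0\oplus\mathbb Re_1\oplus Y$ define a commutative bilinear product by

$$e_0\circ e_0=e_1,\qquad e_1\circ e_1=I,\qquad e_b\circ y=A_by\quad(b=0,1;\ y\in Y),$$

all other products being zero. Put $G(x)=\frac12(e_0+x\circ x)$. Apart from $0$, the values of $\xi_T$ are $e_0$, $e_1$ and the $A_w$. They span the space, so Corollary 4.4(a) gives the reduction.

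(c) By [4], it is undecidable whether a rational two-letter probabilistic automaton accepts some word with probability above a given rational threshold. Subtracting the acceptance probability from the threshold, we see that it is undecidable whether

$$f\cdot A_wy_0\ge0\quad\text{for all }w. \tag{4.4}$$

Here $A_0,A_1$ are column stochastic on a space $Y$, $y_0$ is a probability vector, and all data are rational. We scale $f$ so that its entries have absolute value at most $1/32$. As in [13], we detect a negative term by comparing a sum with its absolute version. The number

$$\nu=4\sum_w4^{-|w|}f\cdot A_wy_0=4f\cdot\big(I-\tfrac14(A_0+A_1)\big)^{-1}y_0$$

is rational, and $|\nu|\le\frac14$. Put $c=(\frac14-\nu)/4\ge0$. On $\mathbb Re_0\oplus\mathbb Re_1\oplus\mathbb Re_2\oplus Y\oplus\mathbb Rz$, let the nonzero products be

$$e_0\circ e_0=e_1,\quad e_0\circ e_1=e_2,\quad e_1\circ e_1=y_0,\quad e_b\circ y=\tfrac18A_by\ \ (b=0,1),$$

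$$e_2\circ y=(f\cdot y)z,\quad e_2\circ e_2=cz,\quad z\circ z=z .$$

Put $G(x)=e_0+x\circ x$. Each $g_T$ lies in a single summand. Two trees give $e_2$, and each word $w$ corresponds to $2^{|w|}$ trees giving $8^{-|w|}A_wy_0$. So the tree series converges absolutely outside $\mathbb Rz$.

The multiples of $z$ obtained without the rule $z\circ z=z$ have coefficients of total absolute value

$$\mu=4c+4\sum_w4^{-|w|}|f\cdot A_wy_0|\ge\tfrac14,$$

with equality exactly when (4.4) holds. The total absolute value of all coefficients of $z$ is the least solution in $[0,\infty]$ of $s=\mu+s^2$. It is finite exactly when $\mu\le\frac14$. By Theorem 3.1, a $1$-certificate exists if and only if (4.4) holds. □

## 5. Application and special cases

**Application 5.1.** We measure how far a change of structure can relax the constant $\frac12$ in (1.3). Let a normalized quadratic system have a $1$-certificate. The subspace $\mathcal X_0=\operatorname{span}\{g_T\}$ is invariant under $G$ and contains all the iterates. Let $N$ be the norm on $\mathcal X_0$ with unit ball

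$$\Big\{\sum_Tc_Tg_T:\ |c_T|\le1\Big\}.$$

Since $G_2(g_T,g_{T'})=g_{[T,T']}$, we have $N(\eta)\le1$ and $N(G_2)\le1$. Therefore *$h_N\le2$ for some norm on $\mathcal X_0$.* The next example shows that no smaller constant will do for all $d$.

**Example 5.2.** Let $k\ge1$, and let $e_0,\dots,e_k$ be a basis of $\mathbb R^{k+1}$. Put $\eta=\lambda e_0$ with $\lambda>0$, and

$$G_2(e_j,e_j)=e_{j+1}\ \ (j<k),\qquad G_2(e_k,e_k)=e_k,\qquad G_2(e_i,e_j)=0\ \ (i\ne j).$$

For $n\ge k$, the perfect binary tree with $2^n$ leaves has $g_T=\lambda^{2^n}e_k$. Letting $n\to\infty$, we get $h_N\ge2\lambda$ in every norm. So (1.3) requires $\lambda\le\frac14$.

All $g_T$ are nonnegative, and the last equation reduces to $s=\lambda^{2^k}+s^2$. Hence a $1$-certificate exists exactly when $\lambda^{2^k}\le\frac14$.

The least solution of (1.4) is diagonal. The diagonal entries $R_j$ of $2P$ satisfy

$$R_0=4\lambda^2,\qquad R_j=R_{j-1}^2\ \ (0<j<k),\qquad R_k=R_{k-1}^2+R_k^2 .$$

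So (1.4) is solvable exactly when $(4\lambda^2)^{2^k}\le\frac14$.

As $k\to\infty$, the largest admissible value of $2\lambda$ tends to $1$ for the matrix inequality and to $2$ for the universal condition.

**Example 5.3.** We construct a normalized quadratic system in $\mathbb R^{52}$, depending on $\kappa>0$, with the following properties.

| Condition | Range of $\kappa$ |
|---|---|
| (1.3) in some norm | exactly $\kappa\le1$ |
| a $1$-certificate on some structure with a modulus | only if $\kappa\le9/8$ |
| the matrix inequality (1.4) | exactly $\kappa\le\sqrt{3/2}$ |
| a $1$-certificate on some structure | exactly $\kappa\le3/2$ |

A *shape* is an unordered binary tree. There are $48$ shapes with at most eight leaves and $46$ with nine. The number of orderings of a nine-leaf shape is one of $2^0,\dots,2^8$. Hence six such shapes $\theta_0,\dots,\theta_5$ have the same number of orderings, and so the same $\pi$-mass $\mu$.

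Let $\mathcal X=Y\oplus\mathbb C_u\oplus\mathbb C_z$, where $Y$ has an orthonormal basis $(b_\theta)$ indexed by the shapes with at most eight leaves, and $\mathbb C_u,\mathbb C_z$ are copies of $\mathbb C$. Let $\varphi:\mathcal X\to\mathbb C$ be real linear, with $\varphi(b_\theta)=1$, and equal to the identity on both copies of $\mathbb C$. Put $\omega=e^{i\pi/3}$. Define a commutative real bilinear product as follows.

- $b_\theta\circ b_{\theta'}$ is $b_{[\theta,\theta']}$ if $[\theta,\theta']$ has at most eight leaves. It is $\omega^j\in\mathbb C_u$ if $[\theta,\theta']=\theta_j$, and it is $1\in\mathbb C_z$ otherwise.
- $u\circ u'=\frac{2\kappa}{\sqrt3}\operatorname{Im}(uu')\in\mathbb C_z$ for $u,u'\in\mathbb C_u$.
- $x\circ x'=\varphi(x)\varphi(x')\in\mathbb C_z$ for every other pair of summands.

Put $G(x)=\frac12(b_{\rm leaf}+x\circ x)$.

Call a tree *special* if both children of its root have shapes among the $\theta_j$. The special trees have total mass $18\mu^2$. For shapes $(\theta_i,\theta_j)$, the value $\xi_T$ is $0$ if $i+j\equiv0\pmod3$. It is $\kappa$ for twelve of the remaining pairs and $-\kappa$ for the other twelve.

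Special trees have exactly $18$ leaves, so the special subtrees of any tree $T$ are disjoint. Let $n(T)$ be their number. By induction, $\|\xi_T\|$ is the product of the values $\|\xi\|$ of these subtrees.

We claim that, for $c\ge0$,

$$y(c)=\sum_T\pi_Tc^{\,n(T)}<\infty\iff c\le1. \tag{5.1}$$

For $c\le1$ we have $y(c)\le1$. If $y=y(c)$ is finite, then decomposition at the root gives

$$y=\tfrac12+\tfrac12y^2+18\mu^2(c-1),$$

which forces $c\le1$.

Now group together the trees that differ only in their special subtrees. Averaging within the groups gives

$$\sum_T\pi_T\|\xi_T\|=y(2\kappa/3),\qquad \sum_T\pi_T\|\xi_T\|^2=y(2\kappa^2/3).$$

The $\xi_T$ span $\mathcal X$, and they are bounded exactly when $\kappa\le1$. Corollary 4.4 gives the first, third and fourth rows of the table.

For the second row, take a $1$-certificate on a structure with a modulus, and write $\Lambda=L_2$. The vectors $\omega^j\in\mathbb C_u$ and $\pm1\in\mathbb C_z$ belong to $\mathcal D$ by Lemma 2.6. For $j$ modulo $3$, put

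$$q_j=/\omega^j/+/\omega^{j+3}/,\qquad Q=q_0+q_1+q_2 .$$

Since $\omega^j=\omega^{j-1}+\omega^{j+1}$, subadditivity of the modulus gives $Q-2q_j\ge0$. Therefore

$$0\le\sum_j\Lambda(Q-2q_j,\,Q-2q_{-j})=4\sum_j\Lambda(q_j,q_{-j})-\Lambda(Q,Q).$$

Together with $\Lambda\in B(G_2)$, this yields

$$\tfrac34\Lambda(Q,Q)\ge\sum_{i+j\not\equiv0}\Lambda(q_i,q_j)\ge6\kappa\,(/1/+/{-1}/).$$

The $p_T$ of the trees with shapes $\theta_0,\dots,\theta_5$ sum to at least $\mu Q$. Hence

$$\sum_{T\text{ special}}p_T\ge\mu^2\Lambda(Q,Q)\ge8\kappa\mu^2\,(/1/+/{-1}/). \tag{5.2}$$

Put $c=8\kappa/9$. For a special tree with shapes $(\theta_i,\theta_j)$, define

$$\tilde g_T=(-1)^ic\,\pi_T\in\mathbb C_z,\qquad \tilde p_T=/\tilde g_T/ .$$

These $\tilde p_T$ sum to the right side of (5.2). Define $\tilde g_T$ and $\tilde p_T$ for all other binary trees by the recursion (2.3). Then

$$(\tilde g_T,\tilde p_T)\in\mathcal W,\qquad \|\tilde g_T\|=\pi_Tc^{\,n(T)}.$$

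By (5.2) and the bilinearity and positivity of $\Lambda$, we have $\sum\tilde p_T\le\sum p_T$ over each group of trees. By (2.4), all finite subsums of $\sum_T\tilde g_T$ lie in $U(a)$. Thus $y(c)<\infty$, and (5.1) gives $\kappa\le9/8$.

So for $9/8<\kappa\le\sqrt{3/2}$, the matrix inequality (1.4) proves convergence of (NM). In this range the Kantorovich hypothesis fails in every norm, and every polynomial majorant fails on every structure in the sense of [1,17].

**Example 5.4.** The additivity assumption in Proposition 3.5 cannot be removed. Let $n=2^{16}$, and let $H$ be the Sylvester–Hadamard matrix of order $n^2$. It is symmetric, with entries $\pm1$ and spectral norm $n$. For $x=(u,y,z)\in\mathbb R^{2n}\times\mathbb R^{n^2}\times\mathbb R$, let $x=G(x)$ be the system

$$u_1=1,\qquad u_{i+1}=u_1u_i\ \ (i<2n),\qquad y_{ij}=u_iu_{n+j}\ \ (i,j\le n),\qquad z=n^{-4}y^\top Hy+z^2 .$$

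For each coordinate $y_{ij}$, the tree terms are nonnegative and sum to $1$. Each $g_T$ has at most one nonzero $y$-coordinate, and if it has one, then a child of the root has at most $n$ leaves. A nonzero $z$-coordinate requires both children to have more than $n$ leaves. So no $g_T$ has both, and there is no cancellation within the $z$-coordinate of any term. The sum $s$ of the absolute values of these coordinates therefore satisfies $s=1+s^2$. Hence $s=\infty$, and no $1$-certificate exists.

Now take the componentwise ordered structure with modulus

$$/x/=(|u|,\,|y|,\,|z|,\,\|u\|,\,\|y\|),$$

and write $p=(p_u,p_y,p_z,s,t)$. Let $\phi_\rho(s)=s^2$ for $s\le\rho$ and $\phi_\rho(s)=2\rho s-\rho^2$ for $s\ge\rho$. With $G_u,G_y$ the first two blocks of $G$, put

$$L(p)=\Big(G_u(p_u),\ \ G_y(p_u),\ \ n^{-3}\phi_{2n}(t)+p_z^2,\ \ \sum_iG_{u_i}(p_u),\ \ \phi_{2\sqrt{2n}}(s)\Big),$$

$$a=\big(\mathbf 1,\ \mathbf 1,\ \tfrac14,\ 2n,\ 12n^{3/2}\big).$$

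The derivative $L'$ is nonnegative and increasing on $[0,a]$. Since $\phi_\rho(s)\le2\rho s$ for $s\ge0$ and $48n^{-1/2}=3/16$, we have $L(a)\le a$. After reordering the coordinates, $L'(a)$ is triangular with spectral radius $\frac12$.

Replacing both functions $\phi$ by squares gives a polynomial majorant of $G$, which satisfies (3.6). On $U(a)$ we have $\|u\|\le\sqrt{2n}$ and $\|y\|\le n$. So this polynomial has the same derivative as $L$ at every point occurring in (3.6), and $L$ satisfies (3.6) as well.

Thus all hypotheses of [1, Theorem 3.1] hold with $L_0=L$, although the tree series does not converge absolutely. We leave open the characterization of the systems covered by non-polynomial majorants on arbitrary structures.

## References

[1] I.K. Argyros, S. Hilout, A unifying theorem for Newton's method on spaces with a convergence structure, J. Complexity 27 (2011) 39–54.

[2] G. Aubrun, C. Lancien, Zonoids and sparsification of quantum measurements, Positivity 20 (2016) 1–23.

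[3] P. Benner, P. Goyal, Balanced truncation model order reduction for quadratic-bilinear control systems, arXiv:1705.00160.

[4] V.D. Blondel, V. Canterini, Undecidable problems for probabilistic automata of fixed dimension, Theory Comput. Syst. 36 (2003) 231–245.

[5] V.D. Blondel, Yu. Nesterov, Computationally efficient approximations of the joint spectral radius, SIAM J. Matrix Anal. Appl. 27 (2005) 256–272.

[6] V.D. Blondel, J.N. Tsitsiklis, The boundedness of all products of a pair of matrices is undecidable, Systems Control Lett. 41 (2000) 135–140.

[7] P. Breiding, P. Bürgisser, A. Lerario, L. Mathis, The zonoid algebra, generalized mixed volumes, and random determinants, Adv. Math. 402 (2022) 108361.

[8] P. Deuflhard, G. Heindl, Affine invariant convergence theorems for Newton's method and extensions to related methods, SIAM J. Numer. Anal. 16 (1979) 1–10.

[9] J. Esparza, S. Kiefer, M. Luttenberger, Newtonian program analysis, J. ACM 57 (2010), Article 33.

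[10] J. Esparza, S. Kiefer, M. Luttenberger, Computing the least fixed point of positive polynomial systems, SIAM J. Comput. 39 (2010) 2282–2335.

[11] S. Jansen, L. Kolesnikov, Cluster expansions: necessary and sufficient convergence conditions, J. Stat. Phys. 189 (2022), Article 33.

[12] L.V. Kantorovich, G.P. Akilov, Functional Analysis in Normed Spaces, Macmillan, New York, 1964.

[13] S. Kiefer, On computing the total variation distance of hidden Markov models, in: Proc. ICALP 2018, LIPIcs, vol. 107, Article 130.

[14] Y. Le Jan, A.S. Sznitman, Stochastic cascades and 3-dimensional Navier–Stokes equations, Probab. Theory Related Fields 109 (1997) 343–366.

[15] M. Luttenberger, M. Schlund, Convergence of Newton's method over commutative semirings, Inform. and Comput. 246 (2016) 43–61.

[16] P.W. Meyer, Newton's method in generalized Banach spaces, Numer. Funct. Anal. Optim. 9 (1987) 249–259.

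[17] P.W. Meyer, A unifying theorem on Newton's method, Numer. Funct. Anal. Optim. 13 (1992) 463–473.

[18] G. Rabusseau, B. Balle, S.B. Cohen, Low-rank approximation of weighted tree automata, in: Proc. AISTATS 2016, pp. 839–847.

[19] M. Rosenfeld, It is undecidable whether the growth rate of a given bilinear system is 1, Linear Algebra Appl. 651 (2022) 131–143.

[20] G.-C. Rota, G. Strang, A note on the joint spectral radius, Indag. Math. 22 (1960) 379–381.

[21] S. Smale, Newton's method estimates from data at one point, in: The Merging of Disciplines, Springer, New York, 1986, pp. 185–196.

[22] X. Wang, D. Han, On dominating sequence method in the point estimate and Smale theorem, Sci. China Ser. A 33 (1990) 135–144.
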